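# How many replicas does ultrametricity need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parisi and Ricci-Tersenghi showed, for finitely many overlap values, that replica equivalence and separability force ultrametricity, apart from possible violations between neighbouring values. We ask how many real replicas must obey the two assumptions before the overlaps are exactly ultrametric for some ordering of their values. For a nontrivial overlap distribution $P$ the answer is four if $P$ has at most one atom, and no finite number suffices if $P$ has infinitely many atoms. In the remaining case the number is asymptotic to $2(1/p+1/p')$ as this quantity grows, where $p,p'$ are the masses of the two lightest atoms. The violations come from an explicit deformation of the Parisi solution. It satisfies both assumptions identically, and its probabilities stay nonnegative up to a number of replicas that we determine asymptotically.

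## 1. Introduction

The solution of the Sherrington–Kirkpatrick model [1] rests on the hypothesis that equilibrium states are organized on a tree [2]. Much work has gone into deriving this ultrametric structure from simpler principles.

Parisi and Ricci-Tersenghi [3], following [4], proposed two such principles. *Replica equivalence* says that no replica differs from the others; in probabilistic form it is the family of Ghirlanda–Guerra identities [5]. *Separability* says that the overlap determines every other property of a pair of replicas. For finitely many overlap values, their argument excludes scalene triangles and almost all isosceles triangles of the wrong kind. Both kinds of isosceles triangle could still occur for two neighbouring values. The authors expected this to be an artefact, and they also asked for an argument valid for continuous distributions.

The subject then took another route. After results for finitely many overlap values [6, 7], Panchenko [8] proved that the Ghirlanda–Guerra identities imply ultrametricity for scalar products in a Hilbert space. Jagannath [9] gave an approximate version. Panchenko's theorem assumes the identities for arbitrarily many replicas, whereas the argument of [3] uses only four. It is therefore natural to ask how many replicas are really needed.

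We answer this question for the assumptions of [3]. As in that paper, the order of the overlap values is left free and positive definiteness is not assumed. The continuous case turns out to be the easy one: four replicas suffice. The violations between neighbouring atoms, however, are real, and they become harder to exclude as the atoms get lighter. With $k$ equally likely overlap values one needs $(4+o(1))k$ replicas.

The main ingredient is a closed formula for the non-ultrametric solutions. It also gives, for every $N$, a random measure on a sphere which obeys both assumptions on $N$ replicas and is not ultrametric. Hence no bound on the number of replicas that is uniform in $P$ can be imposed in Panchenko's theorem, even if separability is added.

Section 2 fixes the formalism and Section 3 states the assumptions. The results are in Section 4, followed by the conclusions. Three appendices contain a uniqueness lemma, the verification of the formula, and the study of its sign.

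## 2. The replica formalism

We consider a random symmetric array $(R_{ij})_{i\ne j\le N}$ with values in $[0,1]$, whose law is invariant under permutations of the indices. Here $N\ge3$ counts real replicas. We write $\mathcal F_m$ for the $\sigma$-algebra generated by the overlaps of the first $m$ replicas, $P$ for the law of $R_{12}$, and $K(q,\cdot)$ for the law of $(R_{13},R_{23})$ given $R_{12}=q$.

The replica method regards the real replicas as distinct indices of an $n\times n$ matrix $Q$. Once $m$ indices have been drawn, a sum over a free index consists of the terms where it is one of these, plus $n-m$ times a conditional average over a new replica. The physical case is $n=0$, but we shall also use $0<n<1$.

We call the array **hierarchical** if there is a Borel total order on $[0,1]$ for which, almost surely, the two smallest of $R_{12},R_{13},R_{23}$ are equal. For the usual order this is ultrametricity. The assumptions below are unchanged by a relabelling of the overlap values, so they cannot single out the usual order.

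A deterministic array is a **tree array** if its indices are the leaves of a rooted tree as follows. Each node (internal vertex) has at least two children and carries a value, adjacent nodes carry different values, and $R_{ij}$ is the value of the last common ancestor of $i$ and $j$. Böcker and Dress [10] proved that this tree is unique, and that it exists if and only if there is no scalene triangle and there are no four indices, say $1,2,3,4$, with

$$R_{12}=R_{23}=R_{34}\ne R_{13}=R_{14}=R_{24}.\tag{1}$$

By deleting a leaf, one sees that a tree array with at least two indices can acquire a new index $z$ in exactly three ways.

- **(A)** $z$ becomes a child of an existing node.
- **(B)** $z$ hangs from a new binary node, placed on an edge or above the root.
- **(C)** A node $v$ with $k$ children is split along a set $S$ of them, with $2\le|S|\le k-1$. The set $S$ is gathered under a new node with the value of $v$. That node and $z$ are the two children of a second new node, which is a child of $v$.

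These operations add $0$, $1$ and $2$ nodes respectively.

## 3. The assumptions

Replica equivalence requires $\sum_l f(Q_{1l})$ to be a constant. Separability requires $\sum_l f(Q_{1l},Q_{2l})$ to be a function of $Q_{12}$. With the summation rule above, these conditions read

$$(m-n)\,\mathbb P(R_{1,m+1}\in\cdot\mid\mathcal F_m)=(1-n)P+\sum_{l=2}^m\delta_{R_{1l}},\qquad 1\le m<N,\tag{RE}$$

$$(m-n)\,\mathbb P\big((R_{1,m+1},R_{2,m+1})\in\cdot\mid\mathcal F_m\big)=(2-n)K(R_{12},\cdot)+\sum_{l=3}^m\delta_{(R_{1l},R_{2l})},\qquad 2\le m<N.\tag{S}$$

An array satisfying both is an **$(n,N)$-solution**, or an **$N$-solution** if $n=0$. For $n=0$, (RE) is the Ghirlanda–Guerra identity, and (S) with $m=3$ is the five-overlap formula of [3, 4].

Separability is stated in [3] also for sums over several indices. Let $F$ be a bounded Borel function of arrays of size $r$. Fix its first two indices at $1,2$ and sum over distinct values of the others. At $n=0$, once $m$ replicas have been drawn, this sum is

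$$M_r^{(m)}(F)=\sum_\phi(-m)(-m-1)\cdots(-m-j+1)\;\mathbb E\big[F(R_{\phi(i)\phi(i')})\mid\mathcal F_m\big].\tag{2}$$

Here $\phi$ fixes $1$ and $2$, maps a subset of $\{3,\dots,r\}$ injectively into $\{3,\dots,m\}$, and sends the remaining $j$ indices, in order, to $m+1,\dots,m+j$. **Full separability** means that $M_r^{(m)}=M_r^{(2)}$ almost surely whenever $m+r-2\le N$. For $r=3$ this is (S). We shall see that the other cases follow.

For every $P$ there is an infinite ultrametric array satisfying (RE) with $n=0$, the Parisi solution [11, Ch. 2]. It also satisfies (S). Indeed, given $R_{12}=q$, both sides of (S) are carried by

$$\{(r,r):r\le q\}\cup\{(r,q),(q,r):r>q\}.$$

A measure on this set is determined by its two marginals, and these agree by (RE).

## 4. Results

Let $N(P)$ be the least $N\ge3$ such that every $N$-solution with overlap distribution $P$ is hierarchical, and set $N(P)=\infty$ if there is none.

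**Theorem 1.** *Suppose that $P$ is not a point mass.*

*(a) If $P$ has at most one atom, then $N(P)=4$.*

*(b) Suppose that $P$ has finitely many atoms, and at least two. Let $p,p'$ be the masses of the two lightest, and put $\Sigma=1/p+1/p'$. Then $N(P)\le C\Sigma$ for an absolute constant $C$, and $N(P)/\Sigma\to2$ as $\Sigma\to\infty$, uniformly in $P$.*

*(c) If $P$ has infinitely many atoms, then $N(P)=\infty$.*

We first find what four replicas imply. We then solve the problem with two overlap values and reduce the general case to it.

### 4.1 Four replicas

Let $n=0$ and $p_q=P(\{q\})$. By (RE), the law of $(R_{12},R_{13})$ off the diagonal is $\frac12P\otimes P$. For $q\ne r$ put

$$T_{qr}=\mathbb P(R_{23}=q\mid R_{12}=q,\ R_{13}=r),\qquad S_{qr}=1-T_{qr}-T_{rq},$$

and let $T_{qq}=0$. Thus $S_{qr}$ is the conditional probability of a scalene triangle. Call the pair $q\ne r$ **mixed** if $0<T_{qr}<1$. "Almost every" refers to products of $P$.

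**Proposition 2.** *A 4-solution has no scalene triangles. Almost every mixed pair $q,r$ consists of two atoms, and satisfies $T_{qs}=T_{rs}\in\{0,1\}$ for almost every $s\notin\{q,r\}$. The solution is hierarchical if and only if there is no mixed pair of atoms.*

*Proof.* Let $D(q)$ be the mass that $K(q,\cdot)$ gives to the diagonal, and let $Z(q)$ be the sum of the squares of its atoms. We compute the probability of $\{R_{13}=R_{23},\ R_{14}=R_{24}\}$ from (S) in two ways: adding replica 4 to the pair $1,2$, and adding replica 2 to the pair $3,4$. This gives

$$\int(D+2D^2)\,dP=1+2\int Z\,dP.\tag{3}$$

For $s\ne q$, the measure $2K(q,\cdot)$ puts mass $T_{qs}P(ds)$ on each of $(q,s)$ and $(s,q)$, and mass $T_{sq}P(ds)$ on $(s,s)$. Its mass at $(q,q)$ is $e_q=1+p_q-\int T_{qs}P(ds)$. With $\iota_q=\int T_{sq}P(ds)$ we obtain

$$2D=e_q+\iota_q,\qquad 4Z\ge e_q^2+\int(2T_{qs}^2+T_{sq}^2)\,p_s\,P(ds).$$

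Insert these in (3), using $\int(e_q+\iota_q)\,dP=1+\int p_q\,dP$ and

$$\int\iota_s^2\,P(ds)=\iint_{q\ne r}\int T_{qs}T_{rs}\,P(ds)\,P(dq)P(dr)+\iint p_qT_{qs}^2\,P(dq)P(ds).$$

The result is $\iint_{q\neq r}\Phi\,dP\,dP\le0$, where

$$\Phi=1+p_rT_{qr}^2+p_qT_{rq}^2-T_{rq}e_q-T_{qr}e_r-\int T_{qs}T_{rs}\,P(ds).$$

This is a continuum version of the expressions $E^{(i,j)}$ of [3]. Write $\int'$ for integration against $P(ds)$ over $s\notin\{q,r\}$. Substituting $e_q$ and $e_r$ gives

$$\begin{aligned}\Phi={}&S_{qr}\Big[p_q(1-T_{rq})+p_r(1-T_{qr})+\int'(1-T_{qs}T_{rs})\Big]\\&+\int'\big[T_{rq}T_{qs}(1-T_{rs})+T_{qr}T_{rs}(1-T_{qs})\big].\end{aligned}\tag{4}$$

Every term is nonnegative, so all of them vanish almost everywhere.

If $S_{qr}>0$, the first bracket must vanish. Then $p_q=p_r=0$ and $T_{qs}=1$ for almost every $s$, so $S_{qs}=0$ for almost every $s$. By Fubini's theorem, $S=0$ almost everywhere.

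For a mixed pair, the second line of (4) gives $T_{qs}=T_{rs}\in\{0,1\}$ for almost every other $s$. The set of values mixed with $q$ is then $\{r\}$, up to a null set. For almost every mixed pair this set has positive measure, so $r$ is an atom. By symmetry, so is $q$.

A mixed pair of atoms clearly excludes a hierarchy. Suppose that there is none, and write $q\to r$ if $T_{qr}=1$. By (4), almost no triple of distinct values is cyclic. Hence $\xi(q)=\iota_q+p_q/2$ satisfies, for almost every pair with $q\to r$,

$$\xi(r)-\xi(q)=\tfrac12(p_q+p_r)+P\{s:q\to s\to r\}.$$

This difference is positive almost everywhere. Otherwise some level set of $\xi$ would have a nonatomic part of positive measure in which almost no triple contains a path $q\to s\to r$. That is impossible, since every tournament on three points contains such a path. The lexicographic order on $(\xi(q),q)$ is therefore the required order. ∎

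### 4.2 Two overlaps

Call the two values $0$ and $1$, and write $\bar c=1-c$. An array is then a graph $H$. Let $(1-n)P$ have masses $p_0,p_1>0$, so that $p_0+p_1=1-n\le1$. Let $T_c$ be the probability that the third side of a triangle is $c$, given that the first two are $0$ and $1$. We assume $0<T_0<1$, which is the mixed case, and put

$$a_c=p_cT_{\bar c},\qquad b_c=p_cT_c,\qquad g=a_0a_1=b_0b_1,$$

$$\lambda=1-a_0-a_1>0,\qquad \mu=\max(a_0,a_1).$$

For a graph $H$ on $m$ vertices, let $W(H)$ be its probability multiplied by $(1-n)(2-n)\cdots(m-1-n)$. Let $H+x$ be obtained by adding a vertex with overlaps $x_1,\dots,x_m$. Then $W$ is invariant under relabelling and equals $1$ on a single vertex, and (RE) and (S) are equivalent to

$$\sum_{x:\,x_i=c}W(H+x)=\big(p_c+\#\{l:H_{il}=c\}\big)W(H),\tag{5}$$

$$\sum_{x:\,x_i=\bar c,\ x_j=c}W(H+x)=\big(a_{\bar c}+\#\{l:H_{il}=\bar c,\ H_{jl}=c\}\big)W(H)\quad\text{if }H_{ij}=c.\tag{6}$$

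One cell suffices in (6), because (5) fixes the marginals of $(x_i,x_j)$.

These equations can be solved in closed form. For each $c$, define the entire function $t_c$ by

$$t_c'+\lambda t_c+g\int_0^ut_c=e^{a_cu},\qquad t_c(0)=0.\tag{7}$$

For a power series $F$ and $k\ge2$, put

$$\langle F\rangle_k=(k-2)!\ \operatorname*{Res}_{u=0}\frac{F(u)}{t_c(u)^{k-1}}.$$

Let $H$ be a tree array with root $o$. Suppose that the node $v$ has value $c(v)$ and $k_v$ children, of which $l_v$ are leaves. Give each node a variable $u_v$, and define

$$W(H)=p_{c(o)}\prod_{v\ne o}a_{c(v)}\ \Big\langle\, e^{b_{c(o)}u_o}\prod_ve^{l_va_{c(v)}u_v}\prod_{v\sim w}J(u_vu_w)\Big\rangle,\qquad J(y)=\sum_{j\ge0}\frac{(-gy)^j}{j!^2}.\tag{8}$$

The last product runs over the edges joining two nodes. The bracket applies $\langle\cdot\rangle_{k_v}$, formed with $t_{c(v)}$, in each variable $u_v$. Set $W(H)=0$ if $H$ is not a tree array.

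For example, the triangle with all sides equal to $1$ has weight $p_1(1+p_1-a_0)$. The triangles with sides $1,1,0$ and $0,0,1$ have weights $p_0p_1T_1$ and $p_0p_1T_0$.

**Theorem 3.** *Let $p_0,p_1>0$, $p_0+p_1\le1$ and $0<T_0<1$.*

*(a) The weights (8) satisfy (5) and (6) for graphs of every size.*

*(b) If $N\ge5$, every nonnegative solution on graphs with at most $N$ vertices is given by (8).*

*(c) Let $N^*$ be the largest $N$ such that (8) is nonnegative on all graphs with at most $N$ vertices. Then $N^*\le C/\mu$ for an absolute constant $C$. Moreover $\mu N^*\to2$ as $\mu\to0$, uniformly in the other parameters.*

Parts (a) and (c) are proved in Appendices II and III.

*Proof of (b).* Let $H$ be the path $1$–$2$–$3$–$4$, which is the pattern (1). Write $[f]=\sum_xf(x)W(H+x)$. In units of $W(H)$, equations (5) and (6) give

$$[x_1]=[x_4]=p_1+1,\qquad[x_1x_2]=[x_2x_3]=[x_3x_4]=1+p_1-a_0,$$

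$$[x_1x_4]=b_1,\qquad[x_1x_3]=[x_2x_4]=b_1+1.$$

The quantity $y=x_2+x_3-x_1-x_4$ is an integer, so $y(y-1)\ge0$; this is the pentagonal inequality [12]. But

$$\tfrac12[y(y-1)]=[x_1+x_4+x_2x_3+x_1x_4-x_1x_2-x_1x_3-x_2x_4-x_3x_4]=-\lambda W(H).$$

Hence $W(H)=0$, and the solution is carried by tree arrays. Lemma 7 of Appendix I, applied to its difference from (8), now gives equality by induction on the number of vertices. ∎

### 4.3 Five or more replicas

A mixed pair in a general solution always produces a solution with two overlaps.

**Lemma 4.** *Suppose that an $N$-solution, $N\ge4$, has a mixed pair of atoms. Call them $0$ and $1$, with masses $p_0,p_1$. Then there is $\chi\in[p_0+p_1,1]$ such that*

$$W(H)=(m-1)!\,\chi^{1-m}\,\mathbb P\big((R_{ij})_{i,j\le m}=H\big)$$

*solves (5) and (6) up to $N$ vertices, with masses $p_c/\chi$ and $T_c=T_{c\bar c}$.*

*Proof.* Let $U$ be the set of other values $s$ with $T_{0s}=T_{1s}=1$, and let $\chi=1-P(U)$. Let $E_m$ be the event that all overlaps among the first $m$ replicas belong to the pair. On $E_m$, Proposition 2 leaves three possibilities:

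- $E_{m+1}$ holds.
- All the $R_{i,m+1}$ equal one value outside $U$ and outside the pair.
- $R_{l,m+1}\in U$ for exactly one $l$, and $R_{i,m+1}=R_{il}$ for all $i\ne l$.

By (RE), the last case has conditional probability $(1-\chi)/m$ for each $l$. Subtracting these cases from (RE) gives, on $E_m$,

$$m\,\mathbb P(E_{m+1},\,R_{i,m+1}=c\mid\mathcal F_m)=p_c+\chi\,\#\{l\le m:R_{il}=c\}.$$

This is (5). The same subtraction in (S) gives (6). ∎

**Theorem 5.** *For $N\ge5$, an $N$-solution is almost surely a tree array, and its law is determined by the law of three replicas. For every $N$, an $N$-solution is fully separable.*

*Proof.* There are no scalene triangles. The pattern (1) contains both isosceles triangles on its two values, so these values almost surely form a mixed pair of atoms. There are countably many such pairs, and for each of them the pattern has probability zero by Lemma 4 and Theorem 3(b). Thus the array is a tree array.

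Take two solutions with the same $P$ and $K$. If they agree on $m$ replicas, then by (S) the difference of their laws on $m+1$ replicas satisfies the hypothesis of Lemma 7, so it vanishes. Full separability is proved in Appendix I. ∎

For ultrametric arrays, the uniqueness statement is known from (RE) alone [4, 13].

### 4.4 A general overlap distribution

We need a way to place one solution inside another. It is the usual construction of a Ruelle cascade, with arbitrary solutions as ingredients.

Fix $0<\zeta<1$ and partition the replicas as follows. If the first $m$ form $k$ blocks, the next one joins a given block of size $m_i$ with probability $(m_i-\zeta)/m$, and starts a new block with probability $k\zeta/m$. This partition is exchangeable. It can be obtained by sampling from the weights $w_k=V_k\prod_{i<k}(1-V_i)$, where the $V_i$ are independent $\mathrm{Beta}(1-\zeta,i\zeta)$ variables [14, §3.2].

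Use an $N$-solution with distribution $P_{\rm out}$ for the overlaps between blocks. Inside the blocks, use independent copies of a $(\zeta,N)$-solution with distribution $P_{\rm in}$. Assume that $P_{\rm out}$ and $P_{\rm in}$ are mutually singular, so that the overlaps determine the blocks.

*The resulting array is an $N$-solution with $P=\zeta P_{\rm out}+(1-\zeta)P_{\rm in}$.* To check (RE) and (S), multiply the conditional probabilities by $m$ and consider where the new replica goes.

- A block $i$ containing neither reference replica contributes $m_i-\zeta$ copies of the point mass belonging to its members.
- A new block contributes, by the outer identities, $\zeta$ more copies of each of these point masses. It also contributes a term that is constant for (RE) and depends only on $R_{12}$ for (S).
- A block containing a reference replica contributes, by the inner identities, one point mass for each of its non-reference members, and another term of the same kind.

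The sum has the form required in (RE) and (S).

*Proof of Theorem 1.* (a) Proposition 2 gives $N(P)\le4$. The average of the Parisi solutions for the usual and the reversed order is a 3-solution with $T_{qr}=1/2$. Hence $N(P)>3$.

For the upper bounds in (b), take a non-hierarchical $N$-solution with $N\ge5$. It has a mixed pair of atoms. The solution given by Lemma 4 has

$$\mu\ge\max(p_0T_1,\,p_1T_0)\ge(1/p_0+1/p_1)^{-1}\ge1/\Sigma .$$

By Theorem 3, $N\le N^*\le C\Sigma$. Also $N^*\le\max\{C_\varepsilon,(2+\varepsilon)\Sigma\}$ for every $\varepsilon>0$.

For the lower bound, take any two atoms, of masses $p_0,p_1$. Choose $T_0=p_0/(p_0+p_1)$, so that $1/\mu=1/p_0+1/p_1$. Formula (8) defines a non-hierarchical $(n,N^*)$-solution with $n=1-p_0-p_1$. If $n>0$, place it inside the Parisi solution for the normalized remainder of $P$, with $\zeta=n$. Three replicas fall in one block with positive probability, so the result is not hierarchical. Therefore, as $\mu\to0$,

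$$N(P)>N^*=(2+o(1))(1/p_0+1/p_1).$$

This completes (b) and proves (c). ∎

### 4.5 Violations on a sphere

The violations can also occur for scalar products of independent samples from a random measure, which is the setting of [8].

**Theorem 6.** *For every $N\ge3$ there are $M$ and a random probability measure $G$ on the unit sphere of $\mathbb R^M$ with the following property. The scalar products of $N$ independent samples from $G$ form an $N$-solution with values $0,1/M,1$, in which the triangles $(0,0,1/M)$ and $(0,1/M,1/M)$ both have positive probability.*

*Proof.* For a probability sequence $w$, let $\Pi(w)$ be the law of the partition of $N$ samples from $w$. This is a point of a finite-dimensional space, and it depends continuously on $w\in\ell^1$. The random weights of Section 4.4, with $\zeta=1/2$, have full support among probability sequences.

We claim that $\mathbb E\,\Pi(w)$ belongs to the convex hull $\mathcal C$ of the points $\Pi(w')$ with $w'$ finitely supported. It lies in the closure of $\mathcal C$. If it were not in $\mathcal C$, some affine function would vanish at it while being nonnegative, and not identically zero, on $\mathcal C$. Continuity and full support exclude this.

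Hence, for some $M\ge N$, there are random weights $(w_1,\dots,w_M)$ that give the same partition law on $N$ samples. Independently of them, draw a graph on $M$ vertices from (8) with $n=0$ and $T_0=p_0$. By Theorem 3(c) this is possible if $p_1$ is small enough.

If $A$ is the adjacency matrix of this graph, then $I+A/M$ is positive definite. It is therefore the Gram matrix of unit vectors $\sigma_1,\dots,\sigma_M$. Put $G=\sum_\alpha w_\alpha\delta_{\sigma_\alpha}$. The first $N$ samples from $G$ realize the construction of Section 4.4, with the graph outside and the constant array $1$ inside. ∎

## 5. Conclusions

Replica equivalence and separability have different strength for continuous and for discrete overlap distributions. In the continuous case, a single identity on four replicas, together with Guerra's relation on three, forces a hierarchy. Between two neighbouring atoms the assumptions admit a one-parameter family of non-ultrametric solutions. No algebraic identity among those imposed rules this family out. It fails only because some of its probabilities eventually become negative.

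The expectation of [3] is thus correct if the assumptions hold for all $N$: by Lemma 4 and Theorem 3, no mixed pair survives. It is false for every fixed $N$.

We do not claim that the new solutions come from a spin glass Hamiltonian. We have also not found the exact value of $N(P)$ when there are several atoms and all are heavy.

## Appendix I

For an array with distinct indices $z,i,j$, let $\pi_{zij}$ be the map that keeps $R_{zi}$, $R_{zj}$ and all overlaps not involving $z$.

**Lemma 7.** *Let $X$ be a finite signed measure on tree arrays of size $m\ge3$. If its image under $\pi_{zij}$ vanishes for all $z\ge3$ and all $i,j$, then $X=0$.*

*Proof.* For each tree shape we find $z\ge3$ and $i,j$ with the following property. If $R$ has that shape and $R'\ne R$ is a tree array with the same image, then $R'$ has more nodes than $R$. If there is only one node, any choice works. Otherwise, view $R$ and $R'$ as extensions by $z$ of the same smaller tree, and distinguish two cases.

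*Case 1: some node $v$ has only leaves as children, and one of them is $z\ge3$.* Let $i$ be another child of $v$. Let $j$ be a leaf under a different child of the parent of $v$. Since $R'_{zi}\ne R'_{zj}=R_{ij}$, an extension of type (A) or (B) must attach $z$ in the branch of that parent which contains $i$.

If $v$ has at least three children, then $R$ is of type (A), and $v$ is the only node in that branch. If $v$ is binary, then $R$ is of type (B), the branch is a single edge, and $R'_{zi}$ fixes the new value. In both situations $R$ is the only extension with so few nodes.

*Case 2: there is no such node.* Then the nodes form a chain ending at the parent of $1$ and $2$. The root has a leaf child $z\ge3$ and exactly one child $y$ that is a node. Choose $i,j$ with last common ancestor $y$. Since $R'_{zi}=R'_{zj}\ne R_{ij}$, an extension of type (A) or (B) cannot attach $z$ at or below $y$.

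If the root has at least three children, it is the only node left. If it is binary, the only place left is above $y$, with the value $R'_{zi}$. This proves the property.

Now use descending induction on the number of nodes. Let $B$ be a Borel set of arrays of one shape, and let $\pi$ be the corresponding map. It is injective on $B$, so $\pi(B)$ is Borel. The set $\pi^{-1}(\pi(B))\setminus B$ consists of arrays with more nodes. Hence $X(B)=X(\pi^{-1}(\pi(B)))=0$. ∎

*Full separability.* For $N\le4$ there is nothing to prove beyond (S), so let $N\ge5$. Using regular conditional probabilities, regard $M_r^{(m)}$ in (2) as a signed measure on tree arrays of size $r$. It is invariant under permutations of $3,\dots,r$, and $M_2^{(m)}=\delta_{R_{12}}$.

Suppose that $m+r-1\le N$, and add an index $r+1$ to an assignment $\phi$ that uses $j$ new replicas. This index goes either to an unused replica among the first $m$, or to a further new replica, with multiplicity $-(m+j)$. Apply (S) on $m+j$ replicas to the second term. The contributions of the unused replicas cancel.

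It follows that the image of $M_{r+1}^{(m)}$ under $\pi_{r+1,i,i'}$ is $M_r^{(m)}(dH)$ followed by the kernel

$$-2K(H_{ii'},\cdot)-\sum_{l\le r,\ l\ne i,i'}\delta_{(H_{il},H_{i'l})}.$$

This kernel does not depend on $m$. Lemma 7 and induction on $r$ give $M_r^{(m)}=M_r^{(2)}$ almost surely.

## Appendix II

We prove Theorem 3(a). The identities for one node are elementary forms of the genus-zero recursion, string and dilaton relations for intersection numbers [15], which suggested formula (8). We derive them directly.

### One node

Fix $c$ and write $t=t_c$. Take power series $f_h$ indexed by a set $I$ of size $k+1\ge3$. Put $F_A=\prod_{h\in A}f_h$ and $F=F_I$. Let $\partial_h$ and $\psi_h$ denote $\langle F\rangle_k$ with $f_h$ replaced by $f_h'$ and by $\int_0^uf_h$ respectively. When both $A$ and its complement have at least two elements, put

$$D_A=\langle F_A\rangle_{|A|}\,\langle F_{I\setminus A}\rangle_{|I\setminus A|}.$$

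For distinct $h,h',h''$ we claim that

$$\psi_h=\sum_{A\ni h;\ h',h''\notin A}D_A,\qquad\psi_h+\psi_{h'}=\sum_{A\ni h;\ h'\notin A}D_A,\tag{9}$$

$$\langle e^{a_cu}F\rangle_{k+1}+g\sum_{\{A,\,I\setminus A\}}D_A=\lambda(k-1)\langle F\rangle_k+\sum_h(\partial_h+g\psi_h).\tag{10}$$

To prove (9), introduce variables $s_l$ for $l\in I'=I\setminus\{h,h',h''\}$. Let $U$ be the formal solution of $t(U)=\sum s_lf_l(U)$ that vanishes at $s=0$, and put $\Delta=t'(U)-\sum s_lf_l'(U)$. Write $[s^B]$ for the coefficient of $\prod_{l\in B}s_l$. The two standard forms of Lagrange inversion are

$$[s^B]\,\frac{G(U)}\Delta=\langle GF_B\rangle_{|B|+2},\qquad[s^B]\,G(U)=\langle G'F_B\rangle_{|B|+1}\quad(B\ne\emptyset).$$

Take $G=\int_0^uf_h$ and extract $[s^{I'}]$ from the product of $G(U)$ and $f_{h'}(U)f_{h''}(U)/\Delta$. This gives the first identity in (9). The second follows by adding the first for $h$ and for $h'$.

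To prove (10), write $e^{a_cu}=t'+\lambda t+g\theta$ with $\theta=\int_0^ut$. Integration by parts gives $\langle t'F\rangle_{k+1}=\sum_h\partial_h$. Directly from the definition, $\langle tF\rangle_{k+1}=(k-1)\langle F\rangle_k$. Applying (9) to the family enlarged by $t$ gives

$$\langle\theta F\rangle_{k+1}=\sum_{A:\ h',h''\notin A}(|A|-1)D_A.$$

Also by (9),

$$\sum_h\psi_h=\sum_{A:\ h',h''\notin A}|A|\,D_A+\sum_{A\ni h';\ h''\notin A}D_A.$$

The difference of the last two expressions is $\sum_{\{A,I\setminus A\}}D_A$, which proves (10).

### The whole tree

Equation (5) for a single vertex is immediate. If $H$ is not a tree array, neither is any extension, and (5) and (6) are trivial. So fix a tree array $H$ with $m\ge2$ leaves and write $W=W(H)$.

Each node has one half-edge towards each child and one upper half-edge; the root has an upper half-edge too. After expanding $J$, each half-edge carries one factor in (8). We now let $\partial_h,\psi_h,D_A$ denote the corresponding modifications of the whole expression (8). By multilinearity, (9) and (10) hold at each node.

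The bracket $\langle\cdot\rangle_2$ is evaluation at $u=0$, and $J(0)=1$. Therefore the extensions at a node of value $c$ have the following weights.

- A new child corresponds to the first term of (10).
- A split along $S$ has weight $gD_S$.
- If $h$ leads to a leaf, then $\partial_h=a_cW$. A new node on this edge has weight $a_{\bar c}W-g\psi_h$, because $1=e^{a_cu}-a_c\int_0^ue^{a_cv}dv$.
- If $h$ is the upper half-edge of the root, then $\partial_h=b_cW$. A new root has weight $b_{\bar c}W-g\psi_h$, because $p_{\bar c}a_c=p_cb_{\bar c}$.

With two values, type (B) cannot occur on an edge joining two nodes. For the two halves $h,h'$ of such an edge, the series for $J$ gives

$$\partial_h+g\psi_{h'}=0,\qquad\partial_{h'}+g\psi_h=0.\tag{11}$$

Let $y$ be a leaf or a non-root node, with $m_y$ leaves under it; a leaf counts as lying under itself. Let its parent have value $c$, and let $h$ be the half-edge from the parent to $y$. Let $\Omega_y$ be the total weight of the extensions made at the nodes and leaf edges of the subtree of $y$. For a leaf $i$ under $y$, let $\Omega_y(i,c')$ be the part with $x_i=c'$. Let $d_y(i,c')$ count the other leaves $l$ under $y$ with $H_{il}=c'$. We claim that

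$$\Omega_y+\partial_h+g\psi_h=(m_y-\lambda)W,\tag{12}$$

$$\Omega_y(i,\bar c)+g\psi_h=\big(a_{\bar c}+d_y(i,\bar c)\big)W,\tag{13}$$

$$\Omega_y(i,c)+\partial_h=\big(a_c+d_y(i,c)\big)W.\tag{14}$$

Any two of these imply the third. For a leaf they follow from the list above.

Let $y$ be a node, with upper half-edge $h'$, and assume the claim for its children. By (10) and (12) for the children,

$$\Omega_y=(m_y-\lambda)W+\partial_{h'}+g\psi_{h'}.\tag{15}$$

With (11), this gives (12). Next let $y'$ be the child containing $i$, reached by the half-edge $h''$. The extensions with $x_i=c$ are those inside $y'$ with $x_i=c$, and the splits of $y$ with $y'\in S$. By (9), these splits have total weight $g\psi_{h'}+g\psi_{h''}$. Then (13) for $y'$ gives

$$\Omega_y(i,c)=\big(a_c+d_y(i,c)\big)W+g\psi_{h'}.\tag{16}$$

With (11), this gives (14) and completes the induction.

The computations (15) and (16) also apply at the root, with $c$ the value opposite to that of the root. Add the weight of a new root to each. The total weight of all extensions becomes $(m-1+p_0+p_1)W$, and the weight of $x_i=c$ becomes $(p_c+\#\{l:H_{il}=c\})W$. This proves (5) for both values.

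Finally, let $i,j$ have last common ancestor $v$, of value $c$. Let $y$ be the child of $v$ containing $i$, reached by $h$. An extension has $x_i=\bar c$ and $x_j=c$ in exactly two cases: it lies inside $y$ and has $x_i=\bar c$, or it is a split of $v$ that contains $y$ but not the child containing $j$. By (9), these splits have total weight $g\psi_h$. Thus (6) is exactly (13). ∎

## Appendix III

We prove Theorem 3(c). The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon\in(0,1/4]$.

### Small $\mu$

Put $L=\log(1/\mu)$, recall that $g\le\mu^2$, and consider trees with $m\le3/\mu$ leaves. At a node $v$ of value $c$, write

$$a=a_c,\qquad\rho=a+\lambda\in[1-\mu,1],\qquad r=k_v-1,\qquad y=e^{-\rho u}.$$

Dropping the term in $g$ from (7) gives the solution $t^0=e^{au}(1-y)/\rho$. On the rectangle $\mathcal Q=\{-2\le\operatorname{Re}u\le2L,\ |\operatorname{Im}u|\le2\}$ we have $|u|/(CL)\le|t^0|\le C|u|$. Moreover

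$$t-t^0=-g\int_0^ue^{-\lambda(u-u')}\theta(u')\,du',$$

so $|t-t^0|\le Cg|u|^3\sup_{\mathcal Q}|t/u|$. Since $gL^2\to0$, this first bounds the supremum by $C$, and then gives $|t/t^0-1|\le CgL^3$. In particular, $t$ has no zero in $\mathcal Q$ other than $0$. On $\mathcal Q$ we obtain

$$(t^0/t)^r=1+\eta_v,\qquad|\eta_v|\le CrgL^3,\qquad|J(u_vu_w)-1|\le CgL^2.\tag{17}$$

We compute each residue on the boundary $\Gamma_v$ of the region $\{|y|\le3,\ \operatorname{Re}y\ge1/(2r)\}$. The map $u=-\rho^{-1}\log y$ sends this region into $\mathcal Q$.

Let $j_v=k_v-l_v$ be the number of children of $v$ that are nodes. If the corrections (17) are omitted, (8) factorizes. Up to a positive constant, the factor at $v$ is

$$M_v=\frac{-1}{2\pi i}\oint_{\Gamma_v}y^{s-1}(1-y)^{-r}\,dy=\prod_{i=1}^{r-1}\Big(1-\frac si\Big),\qquad s=s_v=\frac{(j_v-1)a-b_c\mathbf 1_{v=o}}\rho\ge-2.\tag{18}$$

Suppose that $s\le3/2$ and $|s-1|\ge\varepsilon$. Then $|M_v|\ge r^{-s}/C_\varepsilon$.

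We also need the integral of the absolute value of the integrand in (18). The arc contributes at most $C2^{-r}$. On the vertical side $y=1/(2r)+i\tau$ we have

$$|1-y|^{-r}\le2e^{-r\tau^2/10},\qquad\int\frac{d\tau}{|y|}\le CL.$$

The product $|y|^se^{-r\tau^2/10}$ is at most $Cr^{-s}$ if $s\le0$, and at most $Cr^{-s/2}$ if $s\ge0$. The absolute integral is therefore at most $\Lambda_v|M_v|$, where

$$\Lambda_v=C_\varepsilon L\,r^{\max(s,0)/2}\ge1.$$

Now expand the product of all the corrections (17). In each term, integrate exactly the variables that occur in no correction, and bound the other integrals absolutely. The relative error in the factorized formula is at most

$$\exp\Big(CgL^3\sum_vr_v\Lambda_v+CgL^2\sum_{v\sim w}\Lambda_v\Lambda_w\Big)-1.\tag{19}$$

*Positivity.* Let $m\le2(1-2\varepsilon)/\mu$. Every node has at least two leaves under it, so $j_v\le m/2$. For small $\mu$ this gives $s_v\le1-\varepsilon$. Hence $M_v>0$ and $\Lambda_v\le C_\varepsilon L\mu^{-(1-\varepsilon)/2}$.

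We have $\sum_vr_v=m-1$, and there are fewer than $m$ edges between nodes. The exponent in (19) is therefore at most $C_\varepsilon L^4(\mu^{1/2}+\mu^\varepsilon)$, which tends to zero. So every tree array with at most $2(1-2\varepsilon)/\mu$ leaves has positive weight.

*Negativity.* Choose $c$ with $a_c=\mu$. Let $H_j$ be the tree whose root has two children, a leaf and a node of value $c$, where this node has $j$ children, each a node with two leaves. The tree has $2j+1$ leaves. All its other nodes are binary, so

$$W(H_j)=p_{\bar c}\,a_c\,a_{\bar c}^{\,j}\,\langle1\rangle_j.\tag{20}$$

Take $j-1=\lceil(1+\varepsilon)/\mu\rceil$. For small $\mu$, the exponent $s$ in (18) lies in $[1+\varepsilon,3/2]$, so exactly one factor of $M_v$ is negative. The relative error in this single residue is at most $\Lambda_v\sup|\eta_v|\le C_\varepsilon L^4\mu^{1/4}$. Hence $W(H_j)<0$.

The two bounds together give $\mu N^*\to2$.

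### $\mu$ bounded below

It remains to bound $N^*$ when $\mu\ge\mu_0>0$. Since $\lambda\ge b_0+b_1\ge2\sqrt g$, the pair $(a,a')=(a_c,a_{\bar c})$ lies in the compact set

$$a\ge\mu_0,\qquad0\le a'\le a,\qquad1-a-a'\ge2\sqrt{aa'}.$$

The number $\langle1\rangle_j$ is continuous on this set. By Lagrange inversion, it is the derivative of order $j-1$ at zero of the inverse function $u(t)$. By (20) and compactness, it suffices to find a negative Taylor coefficient of $u(t)$ at each point of the set.

Write $z^2+\lambda z+g=(z+\lambda_1)(z+\lambda_2)$ with $0\le\lambda_2\le\lambda_1$. Then $\lambda_2\le\sqrt g\le a$. Equation (7) gives

$$t'+\lambda_1t=\frac{ae^{au}+\lambda_2e^{-\lambda_2u}}{a+\lambda_2},$$

and hence, for $u\ge0$,

$$\big(e^{\lambda_1u}t'\big)'=e^{\lambda_1u}\,\frac{a^2e^{au}-\lambda_2^2e^{-\lambda_2u}}{a+\lambda_2}\ge0.$$

Thus $t'>0$ on $[0,\infty)$ and $t$ grows exponentially. Its inverse is analytic along the whole positive axis and grows logarithmically.

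If all Taylor coefficients of $u(t)$ were nonnegative, Pringsheim's theorem would make its radius of convergence infinite. We would then have $u(t)\ge t$ for all $t>0$, a contradiction. ∎

## References

[1] D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. 35 (1975) 1792.

[2] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific, 1987.

[3] G. Parisi and F. Ricci-Tersenghi, *On the origin of ultrametricity*, cond-mat/9905189.

[4] G. Parisi, *On the probabilistic formulation of the replica approach to spin glasses*, cond-mat/9801081.

[5] S. Ghirlanda and F. Guerra, *General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity*, J. Phys. A 31 (1998) 9149.

[6] L.-P. Arguin and M. Aizenman, *On the structure of quasi-stationary competing particle systems*, Ann. Probab. 37 (2009) 1080.

[7] D. Panchenko, *A connection between the Ghirlanda–Guerra identities and ultrametricity*, Ann. Probab. 38 (2010) 327.

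[8] D. Panchenko, *The Parisi ultrametricity conjecture*, Ann. of Math. 177 (2013) 383.

[9] A. Jagannath, *Approximate ultrametricity for random measures and applications to spin glasses*, Comm. Pure Appl. Math. 70 (2017) 611.

[10] S. Böcker and A. W. M. Dress, *Recovering symbolically dated, rooted trees from symbolic ultrametrics*, Adv. Math. 138 (1998) 105.

[11] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[12] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[13] F. Baffioni and F. Rosati, *Some exact results on the ultrametric overlap distribution in mean field spin glass models (I)*, cond-mat/0002342.

[14] J. Pitman, *Combinatorial Stochastic Processes*, Lecture Notes in Math. 1875, Springer, 2006.

[15] E. Witten, *Two-dimensional gravity and intersection theory on moduli space*, Surveys in Differential Geometry 1 (1991) 243.
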